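# A Short Proof of the Scattering Equation for Cascade Intermittency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruna, Mallat, Bacry and Muzy express the intermittency of a square integrable log-infinitely divisible random measure through a root of a series. Its coefficients are squared scattering coefficients, computed with a compactly supported Littlewood-Paley wavelet, times correction factors which tend to 1. We give short proofs of the equation and of the limit. The equation holds for every intermittent, stochastically self-similar process with finite variance and finite range of dependence. We also correct a sign and a uniqueness claim in the original statement.

**Contents.** 1 Introduction. 2 Scattering Coefficients. 3 From Energy Conservation to Intermittency. 4 Scattering of Multifractal Random Measures. A Proof of Proposition 4.3.

## 1 Introduction

Multiplicative cascades [9, 1] model signals whose activity concentrates in bursts at all scales. This intermittency is measured by $\mu=2\zeta(1)-\zeta(2)$, where $\zeta(q)$ is the scaling exponent of the wavelet moment of order $q$. A scattering transform [8] describes the bursts by computing a second wavelet transform of the modulus of the first.

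Bruna, Mallat, Bacry and Muzy connect the two descriptions in the main theorem of [4], Theorem 4.5. For a square integrable Multifractal Random Measure (MRM) with $\mu>0$, the normalized scattering coefficients $\widetilde SX(n)$ satisfy

$$\sum_{n\in\mathbb Z}\widetilde SX(n)^2L(n)\,x^n=1\quad\text{at }x=2^{-\mu},\tag{1}$$

where the $L(n)$ are ratios of moments which converge to 1. Related material appears in the thesis [3]. The section on cascades of the journal article [5] keeps the convergence of $\widetilde SX(n)$ but not equation (1). We know of no proof of the theorem besides the one in [4]. That proof cuts the cascade at a moving intermediate scale, expands second order coefficients into three terms, estimates the errors in two norms, and sums these estimates over large scales.

We replace this analysis by two independent arguments. Equation (1) follows from a uniform bound on a power spectrum, without decomposing the cascade. The limit $L(n)\to1$ follows from one covariance estimate, obtained by conditioning at a fixed scale. No rate has to be computed and no exponent has to be tuned.

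Several ingredients are borrowed. The idea of deriving (1) from energy conservation and self-similarity comes from [4]. Treating the coarse factor of a cascade as locally constant is done in [4], earlier by Duvernet [7] for structure functions, and as a numerical approximation in [10]. Splitting a second moment into near and distant pairs is standard for multiplicative chaos, see for example [2].

Two points of the statement printed in [4] are false and must be corrected. The root is given there as $2^{\mu}$, whereas the proof and the estimator of [4] use the correct value $2^{-\mu}$. The root is also said, without proof, to be the only positive one. We show that (1) can have two positive roots and never has more. Uniqueness holds once the terms $n<0$ are replaced by the energy they represent.

Section 2 defines the coefficients. Section 3 proves (1) for stochastically self-similar processes with a finite range of dependence. Section 4 proves that $L(n)\to1$ for an MRM, which is the case treated in [4], and discusses uniqueness.

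**Notations:** For a random variable or a stationary process $Y$, we write $\|Y\|=\mathbf E(|Y|^2)^{1/2}$ and $\chi(Y)=\mathbf E(|Y|^2)/\mathbf E(|Y|)^2$. The covariance function is $R_Y$. Norms $\|f\|_p$ refer to deterministic functions. Processes are jointly measurable, so stationary covariances are continuous.

## 2 Scattering Coefficients

This section recalls the wavelet energy identity, and defines the coefficients of (1) from scales at which self-similarity holds.

### 2.1 Wavelet Energy

As in Section 4 of [4], a wavelet is a bounded complex function $\psi$ of zero integral, supported in $[-1/2,1/2]$, such that

$$\sum_{k\in\mathbb Z}\big(|\hat\psi(2^k\omega)|^2+|\hat\psi(-2^k\omega)|^2\big)=2\quad\text{for almost every }\omega.\tag{2}$$

We set $\psi_k(t)=2^{-k}\psi(2^{-k}t)$. Let $Y$ be a real stationary process whose covariance has compact support. Its power spectrum $\widehat R_Y$ is even and nonnegative, and

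$$\|Y\star\psi_k\|^2=\frac1{2\pi}\int\widehat R_Y(\omega)\,|\hat\psi(2^k\omega)|^2\,d\omega.\tag{3}$$

Summing over $k$ with (2) gives

$$\|Y\|^2=\mathbf E(Y)^2+\sum_{k\in\mathbb Z}\|Y\star\psi_k\|^2.\tag{4}$$

The Fourier transform of a nonzero compactly supported function is analytic, so its zeros are isolated. In particular $\hat\psi\ne0$ almost everywhere, and (3) is positive whenever $Y$ has nonzero variance.

### 2.2 Self-Similar Coefficients

Let $X$ be a real process with stationary increments, or a stationary random measure, and let $U_j=|X\star\psi_j|$. We choose the time unit so that the integral scale $T=2^J$ is at least 2. We consider three hypotheses.

- **(H1)** For $0<s\le1$, $\{X(st)\}_{0\le t\le T}$ has the law of $A_s\{X(t)\}_{0\le t\le T}$, where $A_s>0$ is independent of $X$. If $X=dM$, then $X(s\,\cdot)$ means the measure $B\mapsto M(sB)/s$.
- **(H2)** The increments of $X$, or its restrictions if it is a measure, on two intervals at distance larger than $T$ are independent.
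- **(H3)** For $q=1,2$ and $j\le0$, $\mathbf E(U_j^q)=C_q2^{j\zeta(q)}$ with $0<C_q<\infty$, and $\mu=2\zeta(1)-\zeta(2)>0$.

We write $\rho=2^{-\mu}<1$, so that $\chi(U_j)=\chi(U_0)\rho^{\,j}$. For $j,k\le0$ and $n=k-j$, define

$$\widetilde SX(n)=\frac{\mathbf E(|U_j\star\psi_k|)}{\mathbf E(U_j)},\qquad L(n)=\frac{\chi(U_j\star\psi_k)}{\chi(U_k)},\qquad p_n=\frac{\|U_j\star\psi_k\|^2}{\|U_j\|^2}.\tag{5}$$

These ratios depend only on $n$. Indeed, each of $U_j(t)$, $U_k(t)$ and $U_j\star\psi_k(t)$ involves $X$ on an interval of length at most $2\le T$. By (H1), adding the same $h\le0$ to $j$ and $k$ multiplies each of them, in law, by an independent factor $A_{2^h}$, whose moments cancel in (5). The ratios are well defined and positive, because $U_j$ has nonzero variance for $j<0$.

For $n\ge0$, the choice $k=0$ gives the formula of [4]:

$$L(n)=\frac{C_1^2}{C_2}\,\chi\big(|X\star\psi_{-n}|\star\psi\big).\tag{6}$$

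For $n<0$, (5) is the same expression with both scales moved into the self-similar range. This is the value used in equation (88) of [4].

Since $\rho^n=\chi(U_k)/\chi(U_j)$, the definitions give

$$\widetilde SX(n)^2L(n)\,\rho^n=p_n.\tag{7}$$

## 3 From Energy Conservation to Intermittency

By (7), equation (1) says that the energy fractions $p_n$ add up to 1. We must thus show that the fraction of the energy of $U_j$ carried by scales $2^k>1$ vanishes as $j\to-\infty$. The proof compares it with the fraction carried by the single scale $2^k=1$, which tends to zero because it is the general term of a convergent series.

**Theorem 3.1** *If $X$ satisfies (H1), (H2) and (H3), then $\rho=2^{\zeta(2)-2\zeta(1)}$ is a root of*

$$G(x):=\sum_{n\in\mathbb Z}\widetilde SX(n)^2L(n)\,x^n=1,\tag{8}$$

*which has at most one other positive root. Moreover, $\rho$ is the only positive root of*

$$\sum_{n\ge0}\widetilde SX(n)^2L(n)\,x^n=1-\kappa,\qquad\text{where }\ \kappa=\sum_{n<0}\frac{\|U_0\star\psi_n\|^2}{\|U_0\|^2}.\tag{9}$$

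*Proof:* Let $j\le0$. The covariance of $U_j$ is bounded by $\|U_j\|^2$, and by (H2) it vanishes outside $[-T-1,T+1]$. The normalized spectrum $s_j=\widehat R_{U_j}/(2\pi\|U_j\|^2)$ therefore satisfies $0\le s_j\le T$.

Let $\Phi(\omega)=\sum_{k>0}|\hat\psi(2^k\omega)|^2$, and note that $\int\Phi=\int|\hat\psi|^2<\infty$. Applying (4) to $U_j$ and dividing by $\|U_j\|^2$ gives

$$1=\sum_{n\le-j}p_n+\frac{\rho^{-j}}{\chi(U_0)}+\int s_j\,\Phi.\tag{10}$$

Hence $\sum_np_n\le1$, so $\int s_j|\hat\psi|^2=p_{-j}$ tends to 0 as $j\to-\infty$. For every $\lambda>0$,

$$\int s_j\,\Phi\ \le\ \lambda\,p_{-j}+T\int\big(\Phi-\lambda|\hat\psi|^2\big)_+.$$

Let $j\to-\infty$ and then $\lambda\to\infty$. The last integral tends to 0 by dominated convergence, since $\hat\psi\ne0$ almost everywhere. Thus $\int s_j\Phi\to0$, and (10) yields $\sum_np_n=1$. By (7), this is $G(\rho)=1$.

The coefficients of $G$ are positive, so $G$ is strictly convex on the interval of $(0,\infty)$ where it is finite. It takes the value 1 at most twice. Finally $\kappa=\sum_{n<0}p_n$, so $\rho$ solves (9), whose left side is strictly increasing where it is finite. $\square$

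The constant $\kappa$ is computed from $|X\star\psi|$ without knowing $\rho$, so (9) determines the intermittency. No multiplicative structure was used. Under (H3), the theorem thus also applies to the primitive of an MRM, and to the Multifractal Random Walks on which the estimator of [4] is tested.

## 4 Scattering of Multifractal Random Measures

Section 4.1 recalls the construction of an MRM. Section 4.2 shows that the modulus of its fine scale wavelet transform reproduces the measure, up to a constant, when both are filtered by $\psi$. This gives the limit of $L(n)$.

### 4.1 Log-infinitely Divisible Measures

We follow Bacry and Muzy [1]. Let $P$ be an independently scattered infinitely divisible noise on the half-plane $\{(u,s):s>0\}$, with control measure $m=s^{-2}du\,ds$. We write $\mathbf E(e^{qP(B)})=e^{F(q)m(B)}$, with the normalization $F(1)=0$. For $0<l\le T$, let

$$W_l(t)=e^{P(\mathcal A_l(t))},\qquad\mathcal A_l(t)=\{(u,s):\ s\ge l,\ |u-t|\le\tfrac12\min(s,T)\}.$$

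The process $W_l$ is stationary with mean 1, and is a martingale as $l$ decreases. The MRM is $dM=\lim_{l\to0}W_l(t)\,dt$. Suppose that $0<F(2)<\infty$. Two properties can be read on the cones $\mathcal A_l(t)$.

**Factorization.** If $l<\varepsilon\le T$, then $W_l=W_\varepsilon V$ with $V(t)=e^{P(\mathcal A_l(t)\setminus\mathcal A_\varepsilon(t))}$. The process $V$ is positive, has mean 1, and is independent of $W_\varepsilon$. Its restrictions to two intervals at distance larger than $\varepsilon$ are independent, since they involve disjoint regions of the half-plane.

**Second moments.** Only the intersection of two cones contributes to

$$K_l(t):=\mathbf E\big(W_l(0)W_l(t)\big)=\exp\Big(F(2)\int_l^\infty\big(\min(s,T)-|t|\big)_+\frac{ds}{s^2}\Big).$$

This function is continuous in $t$. As $l$ decreases to 0, it increases to

$$K(t)=\max(1,T/|t|)^{F(2)}.\tag{11}$$

If $F(2)<1$, then $K$ is locally integrable. For bounded $f$ of compact support, the martingale $W_l\star f(t)$ is then bounded in mean square, and converges in mean square to $dM\star f(t)$. By [1], $dM$ satisfies (H1) with $\mathbf E(A_s^q)=s^{-F(q)}$. It satisfies (H2) because the cones have width at most $T$. Since $\|dM\star\psi\|\ge\|W_1\star\psi\|>0$, it satisfies (H3), with

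$$\zeta(1)=0,\qquad\mu=F(2).$$

The condition $F(2)<1$ is implied by the assumption $C_2<\infty$ of [4]. Indeed, suppose that $dM$ is nondegenerate, so that the martingale converges in mean. Jensen's inequality gives $\int K_l\,\gamma=\|W_l\star\psi\|^2\le C_2$, where $\gamma(t)=\mathrm{Re}\int\psi(u)\overline{\psi(u+t)}\,du$. Since $\gamma$ is continuous with compact support and $\gamma(0)>0$, monotone convergence forces $K$ to be integrable near 0.

### 4.2 Convergence of the Correction Factors

The following theorem is Theorem 4.5 of [4], with the two corrections announced in the introduction. It also identifies the limit of $\widetilde SX(n)$, whose existence is Theorem 4.3 of [4].

**Theorem 4.1** *Let $X=dM$ be a nondegenerate log-infinitely divisible MRM, with finite second order wavelet moments and $2\zeta(1)-\zeta(2)>0$. Then $\rho=2^{\zeta(2)-2\zeta(1)}$ is a root of (8) and is the only positive root of (9). Moreover,*

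$$\lim_{n\to\infty}L(n)=1\qquad\text{and}\qquad\lim_{n\to\infty}\widetilde SX(n)=C_1.\tag{12}$$

*Proof:* The statements on $\rho$ follow from Theorem 3.1. Lemma 4.2 below shows that $U_{-n}\star\psi$ converges in mean square to $C_1\,dM\star\psi$. Its first two absolute moments thus converge to $C_1^2$ and $C_1^2C_2$. Since $\mathbf E(U_{-n})=C_1$, (5) and (6) give (12). $\square$

**Lemma 4.2** *If $0<F(2)<1$, then*

$$\lim_{j\to-\infty}\big\|\,|dM\star\psi_j|\star\psi-C_1\,dM\star\psi\,\big\|=0.$$

*Proof:* Fix $0<\varepsilon\le1$, and take $l<\varepsilon$ and $2^j\le\varepsilon$. Define

$$D=|W_l\star\psi_j|-c\,W_l\qquad\text{with}\qquad c=\mathbf E(|W_l\star\psi_j|)\le\|\psi\|_1.$$

The process $D$ is stationary and centered. Since $\psi$ is supported in an interval of length 1,

$$\|D\star\psi\|^2\le\|\psi\|_2^2\int_{-1}^1|R_D(t)|\,dt.\tag{13}$$

*Lags $|t|\le2\varepsilon$.* We have $|D|\le W_l\star g$, where $g=|\psi_j(u)|\,du+c\,\delta_0$ is a positive measure on $[-\varepsilon/2,\varepsilon/2]$ of mass at most $2\|\psi\|_1$. Hence $|R_D(t)|\le\iint K(t+u-v)\,g(du)\,g(dv)$, and

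$$\int_{-2\varepsilon}^{2\varepsilon}|R_D|\le4\|\psi\|_1^2\int_{-3\varepsilon}^{3\varepsilon}K.\tag{14}$$

*Lags $|t|>2\varepsilon$.* Write $W_l=W_\varepsilon V$, and let $d(t)$ be the conditional expectation of $D(t)$ given the process $W_\varepsilon$. The variables $D(0)$ and $D(t)$ involve $V$ on intervals at distance larger than $\varepsilon$, so they are conditionally independent. It follows that

$$|R_D(t)|=|\mathbf E(d(0)\,d(t))|\le\|d(0)\|^2.\tag{15}$$

To bound $d(0)$, replace $W_\varepsilon(u)$ by $W_\varepsilon(0)$ in the definition of $D(0)$. The triangle inequality gives

$$\Big|D(0)-W_\varepsilon(0)\big(|V\star\psi_j(0)|-cV(0)\big)\Big|\le\int|W_\varepsilon(u)-W_\varepsilon(0)|\,V(u)\,|\psi_j(-u)|\,du.$$

Averaging over $V$, which has mean 1, yields $d(0)=b\,W_\varepsilon(0)+r$ with a deterministic constant $b$. By Minkowski's inequality, the remainder satisfies

$$\|r\|\le\|\psi\|_1\,\eta_{\varepsilon,j},\qquad\text{where }\ \eta_{\varepsilon,j}=\sup_{|u|\le2^j}\|W_\varepsilon(u)-W_\varepsilon(0)\|.$$

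The constant $b$ need not be computed. Since $d(0)$ is centered and $W_\varepsilon(0)$ has mean 1, we have $b=-\mathbf E(r)$. Therefore

$$\|d(0)\|\le(1+\|W_\varepsilon\|)\,\|\psi\|_1\,\eta_{\varepsilon,j}.\tag{16}$$

*Conclusion.* Insert (14), (15) and (16) in (13). The resulting bound does not depend on $l$. As $l\to0$, $|W_l\star\psi_j(t)|$ tends to $U_j(t)$ in mean square, uniformly in $t$ by stationarity. Hence $c\to C_1$, and $D\star\psi$ tends to $U_j\star\psi-C_1\,dM\star\psi$ in mean square. We obtain

$$\|U_j\star\psi-C_1\,dM\star\psi\|^2\le\|\psi\|_1^2\,\|\psi\|_2^2\Big(4\int_{-3\varepsilon}^{3\varepsilon}K+2(1+\|W_\varepsilon\|)^2\,\eta_{\varepsilon,j}^2\Big).\tag{17}$$

For fixed $\varepsilon$, the continuity of $K_\varepsilon$ implies that $\eta_{\varepsilon,j}\to0$ as $j\to-\infty$. Since $K$ is locally integrable, letting $\varepsilon\to0$ finishes the proof. $\square$

The same inequality also provides a rate. For $|u|\le\varepsilon$ we have $K_\varepsilon(u)=(eT/\varepsilon)^\mu e^{-\mu|u|/\varepsilon}$, so the right side of (17) is $O(\varepsilon^{1-\mu}+2^j\varepsilon^{-1-2\mu})$. Choosing $\varepsilon=2^{j/(2+\mu)}$ shows that both limits in (12) hold with an error $O(2^{-n(1-\mu)/(4+2\mu)})$.

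### 4.3 Roots of the Scattering Equation

We now verify that both corrections to [4] are necessary. This section plays no role in the proof of Theorem 4.1.

By (12), the coefficients of $G$ converge to $C_1^2>0$ as $n\to+\infty$. The series thus diverges for $x\ge1$, and the printed value $2^{2\zeta(1)-\zeta(2)}$ cannot be a root.

Uniqueness cannot be restored by simply dropping the terms $n<0$ from (8). Since $\kappa>0$, the number $\rho$ would no longer be a root. If these terms are kept, the following proposition, proved in Appendix A, shows that a second root may exist.

**Proposition 4.3** *For every MRM with $0<F(2)<1$, there is a wavelet as in Section 2.1, whose real and imaginary parts are orthogonal and have the same norm, for which (8) has a second root in $(\rho,1)$.*

## A Proof of Proposition 4.3

We superpose two distant scales of one real wavelet. Let $\varphi$ be a real compactly supported orthonormal wavelet [6], dilated by a power of 2 as in Section 2.1 so that its support lies in $[-1/8,1/8]$. It satisfies $\sum_k|\hat\varphi(2^k\omega)|^2=1$ almost everywhere, and is orthogonal to $\varphi_{-N}$ for $N\ge1$. Set

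$$\psi(t)=\tfrac12(\varphi+\varphi_{-N})(t)+\tfrac i2(\varphi-\varphi_{-N})(t-\tfrac14).$$

Its real and imaginary parts have non-overlapping supports and equal $\mathbf L^2$ norms, and $\|\psi\|_1\le2\|\varphi\|_1$. The parallelogram identity gives

$$|\hat\psi(\omega)|^2+|\hat\psi(-\omega)|^2=|\hat\varphi(\omega)|^2+|\hat\varphi(2^{-N}\omega)|^2,$$

so (2) holds. Likewise, if $Y$ is a real stationary process or $Y=dM$,

$$\|Y\star\psi_h\|^2=\tfrac12\|Y\star\varphi_h\|^2+\tfrac12\|Y\star\varphi_{h-N}\|^2.\tag{18}$$

Let $q_k=\|U_j\star\varphi_{j-N+k}\|^2/\|U_j\|^2$. By (H1), it does not depend on $j\le\min(0,N-k)$. Equation (18) gives $p_n=\frac12(q_{n+N}+q_n)$, and hence

$$G(\rho y)=\sum_np_n\,y^n=\frac{1+y^{-N}}2\sum_kq_k\,y^k.\tag{19}$$

Taking $y=1$ shows that $\sum_kq_k=1$.

We next bound $q_k$ independently of $N$. Since $dM$ is positive, $|U_j\star\varphi_h|\le dM\star|\varphi_h|\star|\psi_j|$. With (H1) and (18), we get for $j,h\le0$

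$$\|U_j\star\varphi_h\|^2\le4\|\varphi\|_1^2\,\rho^{h}\,\big\|dM\star|\varphi|\big\|^2\qquad\text{and}\qquad\|U_j\|^2\ge\tfrac12\,\rho^{\,j-N}\,\|dM\star\varphi\|^2>0.$$

Thus $q_k\le B\rho^k$, where $B$ does not depend on $N$. For $1<y<1/\rho$,

$$\sum_kq_k\,y^k\le1+B\sum_{k>0}\rho^k(y^k-1).$$

Fix $y$ close enough to 1 that the right side is at most $3/2$. Then choose $N$ such that $y^{-N}<1/3$. By (19), $G(\rho y)<1$.

On $[\rho,1)$, the terms of $G$ with $n<0$ are dominated by the summable sequence $p_n$. The coefficients with $n\ge0$ converge to $C_1^2>0$. Hence $G$ is continuous on $[\rho,1)$ and tends to $+\infty$ at 1. It therefore equals 1 at some point of $(\rho y,1)$. $\square$
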